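# Convergence Rate of the New Alternately Linearized Implicit Iteration for M-matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NALI method of Guan and Lu solves an M-matrix algebraic Riccati equation by linear systems with fixed coefficient matrices, whereas the ALI method changes these matrices at every step. Guan and Lu proved that NALI converges when its two parameters dominate the diagonals of the two diagonal blocks, but gave no rate. For the same parameters we determine the rate up to an absolute constant. If the M-matrix is irreducible and noncritical, NALI has convergence factor $r^{1/\tau}$ with $1\le\tau\le1+\mathrm e$, where $r$ is the explicit factor of the two-parameter ALI method. In the irreducible critical case both errors are of exact order $1/k$, and their ratio tends to a number $\tau$ in the same interval. If in addition the quadratic coefficient has rank one, then $\tau\le3$, and the constant 3 is best possible. We also bound the rate for reducible noncritical equations, and prove a nonasymptotic comparison with absolute constants, in a weighted norm, for nonsingular or irreducible singular M-matrices.

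**AMS subject classifications:** 15A24, 65F30

**Key words:** M-matrix algebraic Riccati equation, ALI method, NALI method, convergence rate, critical case.

## 1 Introduction

We study the algebraic Riccati equation

$$\mathcal R(X):=XCX-XD-AX+B=0, \tag{1.1}$$

with $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{n\times m}$ and $D\in\mathbb R^{n\times n}$, under the assumption that

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix} \tag{1.2}$$

is an M-matrix. Such an equation is known as an M-matrix algebraic Riccati equation (MARE). It occurs in the Wiener–Hopf factorization of Markov chains [5] and in transport theory [9], where $K$ is irreducible and $C$ has rank one. In both applications one wants the minimal nonnegative solution.

We first fix the notation. Inequalities between matrices, absolute values, and products and powers of positive vectors are entrywise. We write $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for a vector of ones, and $\mathrm e=2.718\ldots$. A Z-matrix has the form $M=sI-N$ with $N\ge0$, and we put $\lambda_{\min}(M)=s-\rho(N)$. It is an M-matrix if $\lambda_{\min}(M)\ge0$, and a nonsingular M-matrix if $\lambda_{\min}(M)>0$.

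Besides the Perron–Frobenius theorem, we use the following facts from [2].

**Lemma 1.1.** *Principal submatrices of an M-matrix are M-matrices. If $M$ is a nonsingular M-matrix and $M'\ge M$ is a Z-matrix, then $M'$ is a nonsingular M-matrix and $0\le M'^{-1}\le M^{-1}$. If $M$ is also irreducible, then $M^{-1}>0$.*

The next lemma collects results from [5–7]; see also [4, Lemma 1.6]. Its last two inequalities are [7, Proposition 4], applied to (1.1) and to its transpose.

**Lemma 1.2.** *Let $K$ be a nonsingular or an irreducible singular M-matrix. Then (1.1) has a minimal nonnegative solution $S$, and $A-SC$ and $D-CS$ are M-matrices. They are nonsingular if $K$ is nonsingular. If $K$ is irreducible, they are irreducible and $S>0$. There are positive vectors $u=(u_1;u_2)$ and $v=(v_1;v_2)$, partitioned like $K$, with $u^TK\ge0$ and $Kv\ge0$. Any such vectors satisfy $Sv_1\le v_2$ and $u_2^TS\le u_1^T$.*

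Bai, Guo and Xu [1] introduced the alternately linearized implicit (ALI) method. We write it with two parameters; the method of [1] is the case $\alpha=\beta$.

> **The ALI method.** Starting from $Z_0=0$, solve for $k=0,1,\dots$
> $$\begin{cases}Z_{k+1/2}(\alpha I+D-CZ_k)=(\alpha I-A)Z_k+B,\\ (\beta I+A-Z_{k+1/2}C)Z_{k+1}=Z_{k+1/2}(\beta I-D)+B.\end{cases}\tag{1.3}$$

Each step needs two new matrix factorizations. Guan and Lu [4] removed this cost by moving the quadratic term to the right-hand side.

> **The NALI method.** Starting from $X_0=0$, solve for $k=0,1,\dots$
> $$\begin{cases}X_{k+1/2}(\alpha I+D)=(\alpha I-A+X_kC)X_k+B,\\ (\beta I+A)X_{k+1}=X_{k+1/2}(\beta I-D+CX_{k+1/2})+B.\end{cases}\tag{1.4}$$

Throughout the paper we assume

$$\alpha\ge\max_i a_{ii},\qquad \beta\ge\max_j d_{jj},\qquad \alpha,\beta>0. \tag{1.5}$$

The main result of [4] is the following.

**Theorem 1.1** ([4, Theorem 2.1]). *If $K$ is a nonsingular or an irreducible singular M-matrix and (1.5) holds, then $\{X_k\}$ is well defined and increases to $S$.*

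This theorem does not say how many additional steps are paid for the fixed coefficient matrices. To make the question precise, put

$$\lambda=\lambda_{\min}(A-SC),\qquad \mu=\lambda_{\min}(D-CS),\qquad r=\frac{(\alpha-\lambda)(\beta-\mu)}{(\alpha+\mu)(\beta+\lambda)}. \tag{1.6}$$

We call (1.1) *noncritical* if $\lambda+\mu>0$ and *critical* if $\lambda=\mu=0$. For irreducible $K$ these are the only possibilities.

The convergence factor of ALI was estimated in [1] for $\alpha=\beta$, and $r$ is the quantity that governs the doubling algorithm of Wang, Wang and Li [11]. For fixed-point iterations based on splittings, Guo and Laub [8] and Guo [5] expressed the rate as the spectral radius of the linearized iteration, which equals one in the critical case. Guo [7] treated reducible singular $K$ with $Kv\ge0$ for some $v>0$, and another variant of ALI was studied in [3].

For NALI, the linearized iteration involves matrices that do not commute, and its spectral radius is not given by a formula like (1.6). The usual Perron vector argument gives the bound

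$$\Big(1-\frac{\lambda+\mu}{\alpha+\beta}\Big)^2. \tag{1.7}$$

Near the critical case, this allows NALI to need $(\alpha+\beta)^2/(2\alpha\beta)$ times as many steps as ALI. That ratio is unbounded when $A$ and $D$ have different scales.

We show that for irreducible $K$ the true asymptotic ratio never exceeds $1+\mathrm e<3.72$, whatever the dimensions, the entries and the parameters in (1.5). If moreover $C$ has rank one, the best bound is exactly 3. To our knowledge, no bound by an absolute constant was known. The main observation is that the Riccati equation supplies a second positive vector on which $SC$ is small, and that a geometric mean of this vector and the Perron vector controls both half steps. Applying Hölder's inequality to nonnegative matrices in this way goes back to Kingman [10].

Section 2 contains the convergence analysis. Section 3 gives examples, including one that shows the constant 3 cannot be lowered. Section 4 states what remains open.

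## 2 Convergence rate of the NALI method

Put $N_A=\alpha I-A\ge0$ and $N_D=\beta I-D\ge0$. The half steps of (1.4) and (1.3) are the maps

$$\begin{aligned}\Phi_1(X)&=(N_AX+XCX+B)(\alpha I+D)^{-1}, &\Phi_2(X)&=(\beta I+A)^{-1}(XN_D+XCX+B),\\ \Psi_1(X)&=(N_AX+B)(\alpha I+D-CX)^{-1}, &\Psi_2(X)&=(\beta I+A-XC)^{-1}(XN_D+B).\end{aligned}$$

We need six lemmas. The first is the monotonicity argument of [1, 4] under weaker assumptions.

**Lemma 2.1.** *For every M-matrix $K$ we have $X_0\le X_{1/2}\le X_1\le\cdots$. This sequence converges if and only if (1.1) has a nonnegative solution, and its limit is then the minimal nonnegative solution $S$. If $K$ is nonsingular or irreducible, the ALI iterates are well defined and increasing, and $X_t\le Z_t\le S$ for $t=0,\frac12,1,\dots$.*

*Proof.* By Lemma 1.1, $\Phi_1$ and $\Phi_2$ are defined and preserve order on nonnegative matrices. They fix every solution of (1.1). If $K$ is nonsingular or irreducible, Lemmas 1.1 and 1.2 show that $\Psi_1$ and $\Psi_2$ are defined and preserve order on $\{0\le X\le S\}$. They fix $S$, so they map this set into itself.

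Let $Y$ be the image of $X\ge0$ under one of the four maps, and suppose $\mathcal R(X)\ge0$. Then $Y-X$ is $\mathcal R(X)$ multiplied by a nonnegative inverse, so $Y\ge X$. Replacing $X$ by $Y$ in the defining equation gives

$$(\alpha+\beta)Y\le N_AY+YN_D+YCY+B,$$

that is, $\mathcal R(Y)\ge0$. Since $\mathcal R(0)=B\ge0$, both sequences increase. Every nonnegative solution bounds $\{X_t\}$, and a limit of $\{X_t\}$ solves (1.1). This proves the claim on convergence.

Finally,

$$X_{k+1/2}(\alpha I+D-CX_k)=N_AX_k+B-(X_{k+1/2}-X_k)CX_k$$

shows that $X_{k+1/2}\le\Psi_1(X_k)$. In the same way $X_{k+1}\le\Psi_2(X_{k+1/2})$. Hence $X_t\le Z_t$ by induction. □

From now on we assume that $S$ exists, and put

$$P=SC,\qquad Q=CS,\qquad W_A=N_A+P,\qquad W_D=N_D+Q.$$

Thus $\rho(W_A)=\alpha-\lambda$ and $\rho(W_D)=\beta-\mu$. The errors $E_t=S-X_t$ and $F_t=S-Z_t$ satisfy

$$E_{k+1/2}(\alpha I+D)=W_AE_k+E_kCX_k,\qquad (\beta I+A)E_{k+1}=E_{k+1/2}W_D+X_{k+1/2}CE_{k+1/2}, \tag{2.1}$$

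$$F_{k+1/2}(\alpha I+D-CZ_k)=W_AF_k,\qquad (\beta I+A-Z_{k+1/2}C)F_{k+1}=F_{k+1/2}W_D. \tag{2.2}$$

For $t\ge0$ define the nonnegative linear maps

$$L_1(t)E=(W_AE+EQ)((\alpha+t)I+D)^{-1},\qquad L_2(t)E=((\beta+t)I+A)^{-1}(EW_D+PE),$$

and $L(t)=L_2(t)L_1(t)$. We omit the argument when $t=0$. By (2.1),

$$0\le E_{k+1}\le LE_k. \tag{2.3}$$

The next two lemmas construct the vector with which we estimate $\rho(L)$.

**Lemma 2.2.** *Let $N,P$ be nonnegative square matrices, and let $0<b\le a$, $\sigma>0$ and $c=a+b+\sigma$. Suppose that $x,p>0$ satisfy*

$$Nx\le(a+\sigma)x,\qquad Px\le bx,\qquad (N+P)p\le ap. \tag{2.4}$$

*Put $\kappa=1/(1+\mathrm e)$, $z_1=(1+\sigma/a)^\kappa$, $z_2=(1+\sigma/b)^\kappa$ and $\theta=\kappa\sigma/(b+\sigma)$. Then $g=x^\theta p^{1-\theta}$ satisfies*

$$z_1(N+P+bI)g\le cg,\qquad (N+z_2P+z_2bI)g\le cg. \tag{2.5}$$

*Proof.* For $M_1,M_2\ge0$ and $w>0$, Hölder's inequality in each row gives

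$$(M_1+w^\theta M_2)g\le\big((M_1+wM_2)x\big)^\theta\big((M_1+M_2)p\big)^{1-\theta}. \tag{2.6}$$

Taking $M_1=N+P+bI$ and $M_2=0$, we get

$$(N+P+bI)g\le(c+b)^\theta(a+b)^{1-\theta}g.$$

Let $\Lambda=\ln\frac{c}{a+b}$. Then $\Lambda\ge\sigma/c$, so $\ln(1+b/c)\le b/c\le b\Lambda/\sigma$. Also $\Lambda\ge\ln(1+\frac\sigma{2a})\ge\frac12\ln(1+\frac\sigma a)$. Therefore

$$\ln\frac{c}{(c+b)^\theta(a+b)^{1-\theta}}\ge\Big(1-\theta-\frac{\theta b}\sigma\Big)\Lambda=(1-\kappa)\Lambda\ge\frac{\mathrm e\kappa}2\ln\Big(1+\frac\sigma a\Big)\ge\ln z_1 .$$

This proves the first inequality of (2.5).

For the second, put $s=\sigma/b$, $\xi=s/(1+s)$ and $w=(1+s)^{1+1/s}$. Then $\theta=\kappa\xi$ and $w^\theta=z_2$. By (2.6) and the weighted arithmetic–geometric mean inequality,

$$(N+z_2P)g\le(a+\sigma+wb)^\theta a^{1-\theta}g\le\big(a+\theta(\sigma+wb)\big)g=\Big(a+\kappa\sigma\big[\xi+(1+s)^{1/s}\big]\Big)g.$$

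We have $\ln(1+s)\le\frac12\big(1+s-\frac1{1+s}\big)=s(1-\xi/2)$, so the square bracket is at most $\xi+\mathrm e^{1-\xi/2}$. This function is convex on $[0,1]$, with end values $\mathrm e$ and $1+\sqrt{\mathrm e}<\mathrm e$. Hence $(N+z_2P)g\le(a+\mathrm e\kappa\sigma)g$. Since $z_2b\le b+\kappa\sigma$ and $(1+\mathrm e)\kappa=1$, the second inequality follows. □

**Lemma 2.3.** *In Lemma 2.2, suppose also that $P=hf^T$ with $h>0$ and $0\ne f\ge0$. Then some $g>0$ satisfies (2.5) with $z_1=(1+\sigma/a)^{1/3}$ and $z_2=(1+\sigma/b)^{1/3}$.*

*Proof.* Write $\gamma=z_1$ and $z=z_2$, and put

$$\omega=c/\gamma-b=a\gamma^2-b(1-1/\gamma).$$

Then $\omega\ge a(\gamma^2+1/\gamma-1)>a\ge\rho(N)$, so $g=(\omega I-N)^{-1}h>0$. We shall prove that $f^Tg\le1/z$. We have

$$f^Tg=\sum_{j\ge0}\pi_j(a/\omega)^{j+1},\qquad \pi_j=a^{-j-1}f^TN^jh.$$

Multiply $(f^Tp)h\le(aI-N)p$ by $a^{-j-1}f^TN^j$ and sum over $j$. The right side telescopes, and we get $\sum_j\pi_j\le1$. Moreover $PN^jx\le b(a+\sigma)^jx$, so $f^TN^jh=\rho(PN^j)\le b(a+\sigma)^j$. Equivalently,

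$$\pi_j\le\frac b\sigma(\gamma^{3j+3}-\gamma^{3j}).$$

Define the real number $\nu\ge1$ by $\gamma^\nu=z$. Bernoulli's inequality gives $\nu\le a/b$. For integers $0\le j<\nu$ put $t_j=\min\{1,\nu-j\}$ and $J_j=[\gamma^{3j},\gamma^{3(j+t_j)}]$. These intervals partition $[1,z^3]$, which has length $\sigma/b$. By the two bounds on $\pi_j$, each partial sum of $\{\pi_j\}$ is at most the corresponding partial sum of $\{(b/\sigma)|J_j|\}$, the latter sequence being continued by zeros. As $(a/\omega)^{j+1}$ decreases to zero, summation by parts yields

$$f^Tg\le\frac b\sigma\sum_{0\le j<\nu}|J_j|\,(a/\omega)^{j+1}. \tag{2.7}$$

Fix $j<\nu$ and write $t=t_j$. Then $(j+1)b/a\le(\nu+1-t)b/a\le2-t$, and

$$\Big(\frac\omega{a\gamma^2}\Big)^{j+1}=\Big(1-\frac ba\cdot\frac{\gamma-1}{\gamma^3}\Big)^{j+1}\ge1-(2-t)\frac{\gamma-1}{\gamma^3}\ge\frac{\gamma^{2t}+\gamma^t+1}{3\gamma^2}.$$

In the last inequality the left side is affine in $t$ and the right side is convex, so it is enough to check $t=0$ and $t=1$. There it reads $\gamma(\gamma+1)\ge2$ and $\gamma(2\gamma+1)\ge3$, which hold because $\gamma>1$. Consequently

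$$(a/\omega)^{j+1}\le\frac{3\gamma^{-2j}}{\gamma^{2t}+\gamma^t+1}=\frac1{|J_j|}\int_{J_j}\xi^{-2/3}\,d\xi .$$

Inserting this in (2.7), we obtain

$$f^Tg\le\frac1{z^3-1}\int_1^{z^3}\xi^{-2/3}\,d\xi=\frac3{z^2+z+1}\le\frac1z .$$

It follows that $(N+zP)g=\omega g-(1-zf^Tg)h\le\omega g$. Now (2.5) follows from $\gamma(\omega+b)=c$ and

$$\omega+zb\le a\gamma^2+zb\le(a+2\sigma/3)+(b+\sigma/3)=c.\qquad\square$$

We shall use the *transposed problem*, in which $(A,B,C,D,\alpha,\beta)$ is replaced by $(D^T,B^T,C^T,A^T,\beta,\alpha)$. Its matrix (1.2) is permutation similar to $K^T$, and its minimal nonnegative solution is $S^T$. Transposition interchanges $\lambda$ and $\mu$, and it interchanges the two half steps of each method.

**Lemma 2.4.** *(a) Let $K$ be irreducible, $t\ge0$ and $\lambda+\mu+t>0$. Then*

$$\rho(L(t))\le\Big(\frac{(\alpha-\lambda)(\beta-\mu)}{(\alpha+\mu+t)(\beta+\lambda+t)}\Big)^\kappa$$

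*with $\kappa=1/(1+\mathrm e)$. If $\operatorname{rank}C=1$, this holds with $\kappa=1/3$.*

*(b) If $K$ is any M-matrix for which $S$ exists and $\lambda+\mu>0$, then $\rho(L)\le r^{1/(1+\mathrm e)}$.*

*Proof.* Since $\rho(L_2(t)L_1(t))=\rho(L_1(t)L_2(t))$, we may pass to the transposed problem if necessary and assume $\beta-\mu\le\alpha-\lambda$.

Suppose that $g>0$ satisfies (2.5) with $N=N_A$ and $c=\alpha+\beta+t$, and that $q>0$ satisfies $q^TW_D\le bq^T$. For $G=gq^T>0$ we then have

$$z_1(W_AG+GQ)+GN_D\le cG,\qquad N_AG+z_2(PG+GW_D)\le cG.$$

Here $cI-N_D=(\alpha+t)I+D$ and $cI-N_A=(\beta+t)I+A$. Hence $L_1(t)G\le G/z_1$ and $L_2(t)G\le G/z_2$, so

$$\rho(L(t))\le\frac1{z_1z_2}=\Big(\frac{ab}{(a+\sigma)(b+\sigma)}\Big)^\kappa. \tag{2.8}$$

It remains to supply $q$ and the vectors in (2.4).

(a) Take $a=\alpha-\lambda$, $b=\beta-\mu$ and $\sigma=\lambda+\mu+t$. We have $b>0$, since $S>0$ and $C\ne0$ give $Q$ a positive diagonal entry. Let $p$, $y$ and $q$ be positive Perron vectors of $W_A$, $W_D$ and $W_D^T$, and put $x=Sy>0$. Equation (1.1) says that $N_AS=S(\alpha I+D-Q)-B$. Hence

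$$N_Ax\le(\alpha+\mu)x\le(a+\sigma)x,\qquad Px=SQy\le SW_Dy=bx.$$

Thus Lemma 2.2 applies. If $C$ has rank one, then $P=SC$ has the form required in Lemma 2.3.

(b) Let $t=0$ and $0<2\varepsilon<\lambda+\mu$. Take

$$a=\alpha-\lambda+\varepsilon,\qquad b=\beta-\mu+\varepsilon,\qquad\sigma=\lambda+\mu-2\varepsilon,$$

and $p=(aI-W_A)^{-1}\mathbf 1$, $q=(bI-W_D^T)^{-1}\mathbf 1$. With $s=\mu-\varepsilon$, define the positive vectors

$$w=(A-P+sI)^{-1}(\mathbf 1+S\mathbf 1),\qquad y=(D-Q-sI)^{-1}(Cw+\mathbf 1),\qquad x=Sy+w.$$

Using $(A+sI)S=B-S(D-Q-sI)$, we find $(A+sI)x=By+\mathbf 1$ and $(D-sI)y=Cx+\mathbf 1$. The first identity gives $N_Ax\le(\alpha+s)x=(a+\sigma)x$. The second gives $Cx\le by$, so $Px\le bSy\le bx$. Apply Lemma 2.2 and let $\varepsilon\to0$ in (2.8). □

To pass from spectral radii to the errors themselves, we use a standard consequence of the Perron–Frobenius theorem.

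**Lemma 2.5.** *Let nonnegative matrices $T_k$ converge to a primitive matrix $T$, and let $\xi_{k+1}=T_k\xi_k$ with $0\ne\xi_k\ge0$ for all $k$. Then $\xi_k/\|\xi_k\|$ tends to the normalized Perron vector of $T$, and $\|\xi_{k+1}\|/\|\xi_k\|\to\rho(T)$.*

*Proof.* Let $\xi$ be a limit point of $\xi_k/\|\xi_k\|$. For each fixed $i$, passing to a further subsequence shows that $\xi=T^i\eta/\|T^i\eta\|$ for some unit vector $\eta\ge0$. As $i\to\infty$, these vectors tend to the Perron vector uniformly in $\eta$. This proves the first claim, and the second follows from it. □

**Lemma 2.6.** *Let $K$ be irreducible. Then $\{E_k\}$ satisfies the hypotheses of Lemma 2.5 with limit map $L$. So does $\{F_k\}$, with a limit map whose spectral radius is $r$ and whose Perron vector is $pq^T$. Here $p$ and $q$ are the Perron vectors of $W_A$ and $W_D^T$.*

*Proof.* The matrices $W_A$ and $W_D$ are irreducible and nonzero, so they have no zero row or column. Thus (2.2) gives $F_k\ne0$ for all $k$, and $E_k\ge F_k$ is nonzero too. By (2.2), the limit map for $\{F_k\}$ is $F\mapsto UFV$, where

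$$U=(\beta I+A-P)^{-1}W_A>0,\qquad V=(\alpha I+D-Q)^{-1}W_D>0.$$

It sends $pq^T$ to $r\,pq^T$.

By (2.1), the limit map for $\{E_k\}$ is $L$. In the graph of $K$, every index of the first block leads to the second block, and every index of the second block is reached from the first. Hence $(\alpha I+D)^{-1}C$ has no zero row and $C(\beta I+A)^{-1}$ has no zero column. Since $S>0$, we get $(\alpha I+D)^{-1}Q>0$ and $P(\beta I+A)^{-1}>0$. If $0\ne E\ge0$, then $LE=(\beta I+A)^{-1}G$ with $G\ge W_AE(\alpha I+D)^{-1}W_D\ne0$. Therefore

$$L^2E\ge(\beta I+A)^{-1}\big[P(\beta I+A)^{-1}\big]\,G\,\big[(\alpha I+D)^{-1}Q\big]>0,$$

and $L$ is primitive. □

We can now prove the main theorem. The statements about ALI are included as the standard of comparison; the essential point is the upper bounds for NALI.

**Theorem 2.1.** *Let $K$ be an M-matrix for which (1.1) has a nonnegative solution, and let (1.5) hold. Then $\{X_k\}$ increases to the minimal nonnegative solution $S$, and the following hold in any norm.*

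*(a) If $\lambda+\mu>0$, then $\limsup_{k\to\infty}\|S-X_k\|^{1/k}\le r^{1/(1+\mathrm e)}<1$.*

*(b) If $K$ is irreducible and $\lambda+\mu>0$, there is $\tau\in[1,1+\mathrm e]$ such that*

$$\lim_{k\to\infty}\frac{\|S-Z_{k+1}\|}{\|S-Z_k\|}=r,\qquad\lim_{k\to\infty}\frac{\|S-X_{k+1}\|}{\|S-X_k\|}=r^{1/\tau}.$$

*(c) If $K$ is irreducible and $\lambda=\mu=0$, let $p,q>0$ satisfy $(A-SC)p=0$ and $q^T(D-CS)=0$. There is $\tau\in[1,1+\mathrm e]$ such that*

$$\lim_{k\to\infty}k(S-Z_k)=\Gamma:=\frac{\alpha\beta}{\alpha+\beta}\cdot\frac{pq^T}{q^TCp},\qquad\lim_{k\to\infty}k(S-X_k)=\tau\,\Gamma .$$

*(d) If $\operatorname{rank}C=1$, then $\tau\le3$ in (b) and (c).*

*Proof.* Convergence was proved in Lemma 2.1. Part (a) follows from (2.3) and Lemma 2.4(b).

In (b), the two limits are $r$ and $\rho(L)$ by Lemmas 2.5 and 2.6. Since $E_k\ge F_k$, we have $0<r\le\rho(L)$. Lemma 2.4(a) gives $\rho(L)\le r^\kappa<1$. Thus $\tau=\ln r/\ln\rho(L)$ lies in $[1,1/\kappa]$. This proves (b) and the corresponding part of (d).

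In (c), both $L_1$ and $L_2$ fix $pq^T$. So $\rho(L)=1$ is a simple dominant eigenvalue. Let $\varphi$ be the positive linear functional with $\varphi\circ L=\varphi$ and $\varphi(pq^T)=1$. Put

$$HE=L_2\big(E(\alpha I+D)^{-1}\big)+(\beta I+A)^{-1}E,\qquad\chi=\varphi\big(H(pq^T)\big)>0. \tag{2.9}$$

We rewrite (2.1) as

$$E_{k+1/2}=L_1E_k-E_kCE_k(\alpha I+D)^{-1},\qquad E_{k+1}=L_2E_{k+1/2}-(\beta I+A)^{-1}E_{k+1/2}CE_{k+1/2}.$$

Let $\varepsilon_k=\varphi(E_k)$, which tends to zero. By Lemmas 2.5 and 2.6, $E_k=\varepsilon_k(pq^T+o(1))$, and then the same holds for $E_{k+1/2}$. Applying $\varphi$ gives

$$\varepsilon_{k+1}=\varepsilon_k-(\chi\,q^TCp+o(1))\,\varepsilon_k^2 .$$

Hence $1/\varepsilon_{k+1}-1/\varepsilon_k\to\chi\,q^TCp$, and $kE_k\to pq^T/(\chi\,q^TCp)$.

For ALI, choose $\tilde p,\tilde q>0$ with $\tilde p^T(A-P)=0$ and $(D-Q)\tilde q=0$, scaled so that $\psi(E)=\tilde p^TE\tilde q$ satisfies $\psi(pq^T)=1$. Then (2.2) gives

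$$\psi(F_{k+1})=\psi(F_k)-\alpha^{-1}\psi(F_{k+1/2}CF_k)-\beta^{-1}\psi(F_{k+1/2}CF_{k+1}).$$

Each of $F_k$, $F_{k+1/2}$, $F_{k+1}$ equals $\psi(F_k)(pq^T+o(1))$. The previous argument, with $1/\alpha+1/\beta$ in place of $\chi$, gives $kF_k\to\Gamma$. Thus the limits in (c) hold with

$$\tau=(1/\alpha+1/\beta)/\chi, \tag{2.10}$$

and $\tau\ge1$ because $E_k\ge F_k$.

To bound $\tau$ from above, observe that the derivative of $L(t)(pq^T)$ at $t=0$ is $-H(pq^T)$. First-order perturbation of a simple eigenvalue and Lemma 2.4(a) give, as $t\downarrow0$,

$$1-\chi t+o(t)=\rho(L(t))\le1-\kappa(1/\alpha+1/\beta)t+o(t).$$

Hence $\tau\le1/\kappa$. This completes (c) and (d). □

When $K$ is nearly reducible or nearly critical, the asymptotic regime may begin very late. The next theorem shows that the factor $1+\mathrm e$ also governs finite numbers of steps, with constants that do not depend on the equation.

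**Theorem 2.2.** *Let $K$ be a nonsingular or an irreducible singular M-matrix, and let (1.5) hold. Take $u,v$ as in Lemma 1.2 with $u^Tv=1$, and put $\|E\|_*=u_2^T|E|v_1$. If $0<\varepsilon\le1/10$ and the integers $k\ge0$ and $\ell$ satisfy $\ell\ge(1+\mathrm e)(1+5\varepsilon)(k+1)+2$, then*

$$\|S-Z_\ell\|_*\le\|S-X_\ell\|_*\le\|S-Z_k\|_*+2\varepsilon^{-2}\exp(-\varepsilon^2k). \tag{2.11}$$

*Proof.* The first inequality follows from Lemma 2.1. For the second, we first assume $\beta\le\alpha$ and require only $\ell-1\ge(1+\mathrm e)(1+5\varepsilon)k$.

*Step 1: a test vector.* From $Kv\ge0$, $u^TK\ge0$ and Lemma 1.2 we get

$$W_Dv_1\le\beta v_1,\qquad N_Av_2\le\alpha v_2,\qquad Pv_2\le SDv_1\le\beta v_2,\qquad u_2^T(A-P)\ge0.$$

Put $\zeta=\varepsilon\beta$, $\eta=\varepsilon^2\beta$ and $p=\eta(\eta I+A-P)^{-1}v_2>0$. Then $W_Ap\le(\alpha+\eta)p$ and $u_2^Tp\le u_2^Tv_2\le1$. Apply Lemma 2.2 with

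$$N=N_A,\qquad x=v_2,\qquad a=\alpha+\eta,\qquad b=\beta,\qquad\sigma=\zeta-\eta.$$

The vector $g=v_2^\theta p^{1-\theta}$ satisfies (2.5) with $c=\alpha+\beta+\zeta$. Also $u_2^Tg\le1$, since $g\le\theta v_2+(1-\theta)p$.

By (2.1), $(\beta I+A)E_1v_1\le SW_Dv_1+PSv_1\le2\beta v_2$. As $\beta I+A\ge\eta I+A-P$, Lemma 1.1 gives $E_1v_1\le2\varepsilon^{-2}p$. Together with $E_1v_1\le v_2$, this yields

$$E_1v_1\le2\varepsilon^{-2}g. \tag{2.12}$$

*Step 2: a recursion in two indices.* Write $X^{(j)}=X_{j/2}$ and $Z^{(i)}=Z_{i/2}$. For an integer $j\ge1$, let $j'$ be the largest even integer and $j''$ the largest odd integer not exceeding $j$. For $i,j\ge1$, the two methods read

$$\begin{aligned}(\alpha+\beta)X^{(j)}&=B+N_AX^{(j')}+X^{(j'')}N_D+X^{(j-1)}CX^{(j-1)},\\(\alpha+\beta)Z^{(i)}&=B+N_AZ^{(i')}+Z^{(i'')}N_D+Z^{(i'')}CZ^{(i')}.\end{aligned}$$

Let $\Delta_{j,i}=\max\{Z^{(i)}-X^{(j)},0\}$, taken entrywise. All iterates lie between $0$ and $S$, so the difference of the two quadratic terms is at most $P\Delta_{j-1,i'}+\Delta_{j-1,i''}Q$. Also $\Delta_{j'',i''}\le\Delta_{j-1,i''}$, because $X^{(j)}$ increases. Therefore $\delta_{j,i}=\Delta_{j,i}v_1$ satisfies

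$$(\alpha+\beta)\delta_{j,i}\le N_A\delta_{j',i'}+P\delta_{j-1,i'}+\beta\,\delta_{j-1,i''}. \tag{2.13}$$

*Step 3: a majorant.* Put $s_2=2\varepsilon^{-2}$ and $t_0=1$. For $j\ge3$ and $i\ge1$, define $s_j$ and $t_i$ by

$$\frac{s_{j-1}}{s_j}=\begin{cases}z_1,&j\text{ odd},\\z_2,&j\text{ even},\end{cases}\qquad\frac{t_{i-1}}{t_i}=\begin{cases}1-\zeta/\alpha,&i\text{ odd},\\1-\zeta/\beta,&i\text{ even}.\end{cases}$$

Fix such $j$ and $i$. Let $R=\beta s_{j-1}/s_j$ and $T=\alpha+\beta+\zeta-R$. Since $1\le z_1\le z_2\le1+\zeta/\beta$, we have $R\ge\beta$ and $T\ge\alpha$. Hence both $(1-\zeta/\alpha)T+R$ and $T+(1-\zeta/\beta)R$ are at most $\alpha+\beta$. Moreover (2.5) says that $(s_{j'}N_A+s_{j-1}P)g\le s_jTg$. It follows that

$$t_{i'}(s_{j'}N_A+s_{j-1}P)g+\beta s_{j-1}t_{i''}g\le s_j(t_{i'}T+t_{i''}R)g\le(\alpha+\beta)s_jt_ig. \tag{2.14}$$

We claim that $\delta_{j,i}\le s_jt_ig$ for all $j\ge2$ and $i\ge0$. For $i=0$ the left side is zero, and for $j=2$ the claim follows from (2.12). The other cases follow from (2.13) and (2.14) by induction on $i+j$. When $i$ and $j$ are both even, the term with $N_A$ has the same indices as the left side of (2.13). We then move it to the left and use $((\alpha+\beta)I-N_A)^{-1}=(\beta I+A)^{-1}\ge0$.

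*Step 4: the estimate.* Put $h=\zeta/\alpha+\zeta/\beta\ge\varepsilon$. We have $\sigma=(1-\varepsilon)\zeta$, $a+\sigma\le(1+\varepsilon)\alpha$ and $b+\sigma\le(1+\varepsilon)\beta$. The inequality $\ln(1+\xi)\ge\xi/(1+\xi)$, valid for $\xi>-1$, gives

$$\ln(z_1z_2)\ge\frac h{1+\mathrm e}\cdot\frac{1-\varepsilon}{1+\varepsilon},\qquad\ln t_{2k}\le\frac{kh}{1-\varepsilon}.$$

For $\varepsilon\le1/10$ we have $1+5\varepsilon\ge(1+\varepsilon)^2/(1-\varepsilon)^2$. Hence

$$u_2^T\delta_{2\ell,2k}\le s_{2\ell}t_{2k}\le2\varepsilon^{-2}\exp\Big(-kh\,\frac{1+\varepsilon}{1-\varepsilon}+\frac{kh}{1-\varepsilon}\Big)\le2\varepsilon^{-2}\exp(-\varepsilon^2k).$$

Since $S-X_\ell\le S-Z_k+\Delta_{2\ell,2k}$, this proves (2.11) when $\beta\le\alpha$.

If $\alpha<\beta$, apply the above to the transposed problem, with $\ell-1$ and $k+1$ in place of $\ell$ and $k$. Its weight vectors are $(v_2;v_1)$ and $(u_2;u_1)$, so the norm is preserved by transposition. The transposes of its iterates satisfy

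$$(\Phi_1\Phi_2)^{\ell-1}(0)\le X_{\ell-1/2}\le X_\ell,\qquad(\Psi_1\Psi_2)^{k+1}(0)\ge Z_{k+1/2}\ge Z_k,$$

because the four maps preserve order. So (2.11) holds in this case too. □

Theorem 2.1 also identifies cases in which NALI needs fewer steps than the original method of [1]. Let $K$ be irreducible and critical. Run NALI with $\alpha=\max a_{ii}$ and $\beta=\max d_{jj}$, and ALI with the single parameter $\max\{\alpha,\beta\}$. By part (c), the entrywise ratio of the NALI error to the ALI error tends to $2\tau\min\{\alpha,\beta\}/(\alpha+\beta)$. This is less than one whenever one parameter exceeds $1+2\mathrm e$ times the other.

## 3 Examples

The following examples are computed exactly. The first shows that the constant 3 in Theorem 2.1(d) is best possible in both (b) and (c).

**Example 1.** Let $n=1$ and $s\ge m$. Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere, and let $\mathbf e_i$ be the $i$th unit vector. Take

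$$A=s(I-J),\qquad B=s\mathbf e_m,\qquad C=\mathbf e_1^T,\qquad D=1,\qquad\alpha=s,\qquad\beta=1.$$

Then $K\mathbf 1=0$ and the graph of $K$ is a cycle. So $K$ is an irreducible singular M-matrix, and $S\le\mathbf 1$.

The first entry $\xi$ of $S$ satisfies $\xi=(s/(s+1-\xi))^m$. The right side is strictly convex on $[0,1]$, with value 1 and slope $m/s\le1$ at $\xi=1$. Hence $\xi=1$ and $S=A^{-1}B=\mathbf 1$. Thus $\mu=0$ and $P=\mathbf 1\mathbf e_1^T=P^2$. With $M=A-P$ and $H$ as in (2.9), we find

$$\mathbf 1^TM=(s-m)\mathbf e_1^T,\qquad L=I-HM,\qquad H=\frac1{s+1}(I+A)^{-1}\big((s+2)I+P\big).$$

For $s=m$ the equation is critical. We may take $q=1$ and $p_i=(m+1-i)/m$, so that $Ap=Pp=\mathbf 1$. The functional $\varphi$ is proportional to $\mathbf 1^TH^{-1}$, and so $\chi=\mathbf 1^Tp/\mathbf 1^TH^{-1}p$. Now

$$\mathbf 1^Tp=\frac{m+1}2,\qquad H^{-1}p=\frac{m+1}{m+2}\Big(p+\frac{m+1}{m+3}\mathbf 1\Big).$$

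By (2.10),

$$\tau=\tau_m:=\frac{3(m+1)^3}{m(m+2)(m+3)}\longrightarrow3\qquad(m\to\infty).$$

For $s>m$, the formula for $\mathbf 1^TM$ and irreducibility give $\lambda>0$. Let $w_s$ and $p_s$ be positive vectors with $w_s^TM=\lambda w_s^T$ and $Lp_s=\rho(L)p_s$. Then

$$(1-\rho(L))\,w_s^TH^{-1}p_s=\lambda\,w_s^Tp_s .$$

As $s\downarrow m$, we have $\lambda\to0$ and, after scaling, $w_s\to\mathbf 1$ and $p_s\to p$. Hence $1-\rho(L)\sim\chi\lambda$. Also $r=(s-\lambda)/(s(1+\lambda))$, so $1-r\sim(1+1/m)\lambda$. Therefore $\ln r/\ln\rho(L)\to\tau_m$, and $\tau$ comes arbitrarily close to 3 for noncritical equations as well.

**Example 2.** Experiment 3 of [4] has

$$A=D=\begin{pmatrix}30&-10\\-10&30\end{pmatrix},\qquad B=C=10\cdot\mathbf 1\mathbf 1^T.$$

All iterates are multiples of $\mathbf 1\mathbf 1^T$, and $S=\frac12\mathbf 1\mathbf 1^T$. The equation is critical, with $p=q=\mathbf 1$. For $\alpha=\beta\ge30$, (2.9) gives $\chi=2/(\alpha+20)$, so $\tau=1+20/\alpha$.

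At $\alpha=30$ we obtain $\tau=5/3$. This agrees with the iteration counts reported in [4], 622 for NALI and 375 for ALI, whose ratio is 1.66. Letting $\alpha\to\infty$ shows that the bound $\tau\ge1$ in Theorem 2.1(c) cannot be raised.

## 4 Concluding remarks

For an irreducible M-matrix and parameters satisfying (1.5), fixing the coefficient matrices of the ALI method multiplies the asymptotic number of steps by at most $1+\mathrm e$, in the critical and the noncritical case alike. When $C$ also has rank one, as in transport theory, the supremum of this factor is exactly 3. For $C$ of arbitrary rank we have shown only that the supremum lies between 3 and $1+\mathrm e$, and its exact value remains open. Parameters outside the range (1.5) are not covered by our analysis.
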